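\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\Large Exact Matrix Completion from $O(n)$ Samples without Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the completion of a rank-$k$ positive semidefinite $n\times n$ matrix $M$ from its diagonal and $O(n)$ further entries. Gamarnik, Li and Zhang showed that linearly many entries allow approximate low-rank completion when their positions form random regular graphs. Guarantees for general sampling distributions based on convex programming use a number of samples that grows polynomially with the required accuracy.

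We show that if the rows of a factor of $M$ have i.i.d.\ directions with bounded density, then the positions need be neither random nor expanding, and recovery is exact. On \emph{every} $d$-regular graph with $d\ge (k/\epsilon)^{O(1)}$, w.h.p.\ all positive semidefinite completions coincide with $M$ on principal blocks that contain a $1-\epsilon$ fraction of the edges. For \emph{every} sampling distribution with marginals $O(1/n)$, a sample of size $O_{k,\epsilon}(n)$ determines a $1-\epsilon$ fraction of the mass exactly, and $O_{k,\epsilon}(n\log\log n)$ samples suffice with no condition on the marginals. Recovery is stable under adversarial noise, with a constant independent of $n$. The results also cover rectangular matrices with normalized factors and Euclidean distance matrices.

The main tool is a dimension reduction that preserves the complex numbers $1-\langle h,h'\rangle$, for unit vectors $h,h'$, up to small relative error. It allows us to compress the local geometry of a completion of any rank at all scales at once.
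\end{abstract}

\section{Introduction}

An $n\times n$ matrix of bounded rank has $O(n)$ degrees of freedom. This paper asks which sets $\Omega$ of $O(n)$ positions allow further entries to be reconstructed efficiently. In recommendation and localization problems the positions are rarely uniform. They cluster, and the graph that they form has sparse cuts at many scales.

In the discussion below the rank is bounded and $\zeta$ denotes the required accuracy. Under uniform sampling, order $n\log n$ entries are necessary to recover a whole incoherent matrix \cite{CT}, and trace-norm minimization attains this order, now with the optimal dependence on the rank \cite{YCT}. Gamarnik, Li and Zhang \cite{GLZ} removed the factor $\log n$ for approximate recovery. They use $O(n\log^2(1/\zeta))$ entries placed on independent random regular graphs, and their proof depends on the spectral gap and on the randomness of these graphs. Kelner et al.\ \cite{KLL} recover $99\%$ of the rows and columns of any low-rank matrix from $n^{1+o(1)}$ uniform samples. The guarantees for deterministic patterns in \cite{BJ,BV} require a large spectral gap.

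For general sampling there are two kinds of results. Max-norm minimization is efficient and works for any distribution, but its guarantees need $n\,\mathrm{poly}(1/\zeta)$ samples \cite{SS,FS}, so they do not identify any entry exactly. Fitting under a rank constraint has no dependence on $\zeta$ \cite{SAJ}, and constant connectivity implies generic uniqueness at the given rank \cite{Vil,GJJV}. These results give no efficient algorithm, and low-rank fitting is hard in the worst case \cite{HMRW}.

We show that one semidefinite program has the advantages of both kinds. With $O(n)$ samples it returns most entries exactly, however badly the sampling distribution expands. Table \ref{tab} gives a comparison.

\begin{table}[ht]
\centering
\caption{Guarantees for bounded rank. The rows make different assumptions on the matrix. Ours are stated in Section \ref{sec:model}.}\label{tab}
\vspace{4pt}
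\small
\begin{tabular}{c|cccc}
\hline
Methods & Sampling & Samples & Recovery & Efficient\\
\hline\hline
\cite{YCT} & uniform & $O(n\log n)$ & exact, all entries & yes\\
\cite{GLZ} & random regular & $O(n\log^2(1/\zeta))$ & error $\zeta$ & yes\\
\cite{SS,FS} & arbitrary & $n\,\mathrm{poly}(1/\zeta)$ & error $\zeta$ & yes\\
\cite{SAJ} & arbitrary & $O(n\log n)$ & zero-one loss, most mass & not known\\
\hline
This paper & regular, constant expansion & $O(n)$ & exact, all entries & yes\\
This paper & marginals $O(1/n)$ & $O(n)$ & exact, most mass & yes\\
This paper & arbitrary & $O(n\log\log n)$ & exact, most mass & yes\\
\hline
\end{tabular}
\end{table}

The generality in $\Omega$ has a price. We assume that the factor of $M$ has random directions and that the diagonal is observed. For a rectangular matrix, the second assumption means that the lengths of the rows of its factors are known. Also, the running time is polynomial rather than linear.

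In rigidity theory, uniqueness among completions of every rank is called universal rigidity, and it is the property that makes semidefinite programming exact \cite{SY,GT}. Classical examples, such as trilateration graphs \cite{SY} and suitable placements of complete bipartite graphs \cite{CG}, contain small dense subgraphs. Our graphs have bounded degree and may have arbitrarily large girth and arbitrarily small spectral gap. In this regime a constant fraction of the neighborhoods are atypical, so a union bound over the vertices is not available for building a dual certificate.

We instead study an arbitrary completion directly. Its error near a vertex $x$, divided by its own size, is an array that we call a shape. We prove that almost all shapes can be described approximately with far fewer than $n$ bits in total. Hence the shape near a typical vertex is nearly independent of the hidden vector at that vertex. On the other hand, a nonzero local error is incompatible with a constant fraction of the possible values of this vector. The error must therefore vanish near most vertices. Since shapes do not record the size of the error, the argument gives exact recovery in one step.

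The description of shapes rests on Lemma \ref{lem:sketch}. Lee and Naor \cite{LN} used the real part of a complex square root to obtain a metric of negative type on the Heisenberg group. That construction retains the modulus of a complex kernel. We add a random imaginary perturbation, which lets us recover the phase too. The other ingredients are Gaussian projections \cite{JL}, sign-pattern counting \cite{War} as used for low-rank matrices in \cite{SAJ}, and the information bound on adaptive choices of \cite{RZ,XR}.

Section \ref{sec:model} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:analysis} proves them, with two elementary lemmas left to the appendices. Open questions appear in Section \ref{sec:open}.

We end with notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the trace norm. Constants implied by $O(\cdot)$ in the proofs are absolute. We write $\KL$ for relative entropy, and use Pinsker's inequality $d_{TV}\le\sqrt{\KL/2}$. We also use Shearer's inequality: if $P$ is a product measure and a random set $I$ contains each coordinate with probability at most $p$, then the marginals of any probability measure $Q$ satisfy
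\begin{equation}\label{eq:shearer}
\E_I\,\KL(Q_I\|P_I)\le p\,\KL(Q\|P).
\end{equation}

\section{Problem Formulation and Assumptions}\label{sec:model}

Let $k\ge2$ and $M=U\Sigma U^T$, where $\Sigma\in\R^{k\times k}$ is positive definite and $U\in\R^{n\times k}$ has nonzero rows $u_x^T$, $x\in[n]$. The observed off-diagonal positions form the edge set $\Omega$ of a simple graph on $[n]$.

\begin{itemize}
\item \textbf{Assumption 1.} The directions $v_x=u_x/\|u_x\|$ are independent of each other and of $\Omega$. They have a common law $\nu$, whose density with respect to the uniform probability measure on the sphere is at most $\mu$.
\item \textbf{Assumption 2.} The diagonal of $M$ is observed.
\end{itemize}

A standard Gaussian $U$ has $\mu=1$. The lengths $\|u_x\|$ and the matrix $\Sigma$ are arbitrary and may depend on the directions and on $\Omega$. Thus $M$ can be arbitrarily coherent and ill-conditioned.

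Let $\err_{xy}(X)=|X_{xy}-M_{xy}|/(\|u_x\|\|u_y\|)$. A \emph{$\zeta$-completion} is a matrix $X\succeq0$, of any rank, that has the same diagonal as $M$ and satisfies $\err_{xy}(X)\le\zeta$ on $\Omega$. A \emph{completion} is a $0$-completion. An entry is \emph{pinned} if every completion agrees with $M$ there. We will use two properties.

\begin{itemize}
\item $P1$\quad It suffices to treat $M=VV^T$, where $V$ has rows $v_x^T$. Indeed, let $L=\mathrm{diag}(\|u_x\|)$ and $t=1/\|\Sigma\|$. If $X$ is a $\zeta$-completion of $M$, then
\[
VV^T+tL^{-1}(X-M)L^{-1}=V(I-t\Sigma)V^T+tL^{-1}XL^{-1}
\]
is a $t\zeta$-completion of $VV^T$, and all its errors are those of $X$ multiplied by $t$.
\item $P2$\quad Some completion differs from $M$ at every entry that is not pinned. Indeed, the completions form a convex set, which cannot be covered by finitely many hyperplanes that do not contain it.
\end{itemize}

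Some condition like Assumption 1 is needed, as the following instance of the separation criterion of \cite{CG} shows. Let $k=2$ and let $\Omega$ be bipartite, with the $v_x$ on one side close to $e_1$ and those on the other side close to $e_2$. Apply $\mathrm{diag}(1/2,2)$ to the first side and its inverse to the second. This preserves the observed inner products and shortens every vector. Restoring the diagonal gives a positive definite completion, so no unobserved entry is pinned.

\section{Main Results}\label{sec:main}

The algorithm uses neither $k$ nor $\nu$.

\begin{quote}
\textbf{Semidefinite completion}\\
\textbf{Input}: The diagonal of $M$ and the entries $M_{xy}$, $\{x,y\}\in\Omega$.\\
\textbf{Solve}: Minimize $\max_{\{x,y\}\in\Omega}\big|Y_{xy}-M_{xy}/\sqrt{M_{xx}M_{yy}}\big|$ over $Y\succeq0$ with unit diagonal.\\
\textbf{Output}: $X_{xy}=\sqrt{M_{xx}M_{yy}}\,Y_{xy}$.
\end{quote}

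An optimal solution is a completion. Our first theorem describes all completions and approximate completions on a regular graph.

\begin{theorem}\label{thm:regular}
There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, let $\epsilon\in(0,1/2]$ and $\Lambda=(\mu k/\epsilon)^C$, and let $\Omega$ be any $d$-regular graph with $d\ge\Lambda$. Then with probability at least $1-e^{-n/\Lambda}$:
\begin{enumerate}
\item[(a)] There is a partition of $[n]$ into blocks such that every entry with both indices in one block is pinned, and at least $(1-\epsilon)|\Omega|$ edges lie inside blocks.
\item[(b)] For every $\zeta\ge0$ and every $\zeta$-completion $X$ there is $\Omega'\subseteq\Omega$ with $|\Omega'|\ge(1-\epsilon)|\Omega|$ such that $\err_{xy}(X)\le\Lambda j^2\zeta$ whenever $x,y$ are joined by a path of length $j$ in $\Omega'$.
\item[(c)] If at least $2\epsilon d|A|$ edges leave every set $A$ with $|A|\le n/2$, then $M$ is the only completion.
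\end{enumerate}
\end{theorem}

By (a), the entry indexed by the two ends of a $j$-step stationary random walk is pinned with probability at least $1-j\epsilon$. For large fixed $d$, the random regular bipartite graph of \cite{GLZ} has second eigenvalue at most $d/2$ w.h.p., and so satisfies the hypothesis of (c) with $\epsilon=1/8$.

Next let $\cD$ be any distribution on pairs of distinct indices, and let $\Omega$ consist of $m$ independent draws from $\cD$. Set $\omega=n\max_x\cD\{e:x\in e\}$, so that $2\le\omega\le n$. Define
\[
\cR=\sup\big\{\cD\{e:\err_e(X)>\Lambda\zeta\}\;:\;\zeta\ge0,\ X\text{ is a $\zeta$-completion}\big\}.
\]
By $P2$, the entries that are not pinned have mass at most $\cR$.

\begin{theorem}\label{thm:dist}
Suppose Assumptions 1 and 2 hold, and let $\epsilon$ and $\Lambda$ be as above. There is a constant $C(k,\mu,\epsilon)$ such that $\E\cR\le\epsilon$ whenever
\begin{equation}\label{eq:m}
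m\ge C(k,\mu,\epsilon)\,n\log\log(8\omega).
\end{equation}
\end{theorem}

Recall that the max-norm of a matrix is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over its representations as $(\langle a_i,b_j\rangle)_{ij}$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $A_{ij}=\langle v_i,v_j\rangle$ be a rectangular matrix with $n$ rows and columns in total, where the $n$ unit vectors are independent with law $\nu$. Let $\hat A$ minimize the max-norm among matrices that match the observed entries. Under (\ref{eq:m}), $\E\,\cD\{e:\hat A_e\ne A_e\}\le\epsilon$. Under the hypotheses of Theorem \ref{thm:regular}(c), $\hat A=A$ with probability at least $1-e^{-n/\Lambda}$.
\item[(b)] Let $p_1,\dots,p_n\in\R^{k-1}$ be i.i.d., either Gaussian or with a bounded density of compact support. Observe the distances of $m$ pairs drawn from $\cD$. Under (\ref{eq:m}), with $\mu$ depending on the law of $p_1$, the pairs whose distance is the same in every consistent configuration, in every dimension, have expected mass at least $1-\epsilon$.
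\end{enumerate}
\end{corollary}

As for computation, the set of feasible $Y$ is bounded and contains a ball of radius $1/n$ around $I$ in the off-diagonal coordinates. The ellipsoid method therefore reaches objective value $\zeta$ in time $\mathrm{poly}(n,\log(1/\zeta))$. Its output is a $\|\Sigma\|\zeta$-completion, to which Theorems \ref{thm:regular}(b) and \ref{thm:dist} apply. Higher accuracy costs time but no further samples.

\section{Analysis of semidefinite completion}\label{sec:analysis}

By $P1$ we assume $M_{xy}=\langle v_x,v_y\rangle$. A $\zeta$-completion $X$ is the Gram matrix of unit vectors $w_x\in\R^{n+k}$. We write $H=X-M$ and $K=\mu k/\epsilon\ge4$.

\subsection{Frames}

We compare the two configurations through local isometries.

\begin{definition}
A \emph{frame} is a matrix $g\in\R^{(n+k)\times k}$ with $g^Tg=I$. For frames $g,g'$ and a vertex $y$, let
\[
\Psi(g,g')=I-g^Tg',\qquad \Delta(g,g')=\|\Psi(g,g')\|,\qquad \rho(g,y)=\|g^Tw_y-v_y\|.
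\]
The frame $g$ is \emph{exact at $y$} if $gv_y=w_y$. A family $(g_y)$ is \emph{exact} if each $g_y$ is exact at $y$.
\end{definition}

For an exact family,
\begin{equation}\label{eq:H}
H_{xy}=-v_x^T\Psi(g_x,g_y)v_y.
\end{equation}

\begin{lemma}\label{lem:frames}
Write $\Delta=\Delta(g,g')$, $\rho=\rho(g,y)$ and $\rho'=\rho(g',y)$.
\begin{enumerate}
\item[(a)] $\sqrt{\Delta(\cdot,\cdot)}$ is a metric on frames.
\item[(b)] $\|\Psi(g,g')v_y\|\le\rho+\rho'+2\sqrt{\Delta\rho'}$ and $\rho\le2\rho'+2\Delta$.
\item[(c)] Some frame $g''$ that is exact at $y$ satisfies $\Delta(g,g'')\le2\rho$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{ap:frames}. We also need a small-ball bound. For symmetric $A$ with $\|A\|=1$ and $t>0$,
\begin{equation}\label{eq:small}
\nu\{v:|v^TAv|\le t\}\le3\mu(kt)^{1/3}.
\end{equation}
To see this, let $z$ be a standard Gaussian vector. Conditioning on its component orthogonal to an eigenvector with eigenvalue $\pm1$ gives $\PP(|z^TAz|\le tb)\le2\sqrt{tb}$. Also $\PP(\|z\|^2>b)\le k/b$. Take $b=k^{2/3}t^{-1/3}$ and use the density bound.

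\subsection{From frames to entries. Proof of the main results}

All our results follow from the next theorem. It allows some edges to be withheld, which is what Theorem \ref{thm:dist} requires.

\begin{theorem}\label{thm:frames}
There are integers $R\ge1/\epsilon$ and $\Lambda$, both at most $K^{O(1)}$, with the following property. Take any $d$-regular graph on $n$ vertices with $d\ge\Lambda$, and hide each edge independently with probability $1/R$. With probability at least $1-e^{-n/\Lambda}$, for every $\zeta\ge0$ and all unit vectors $(w_x)$ with $|H_{xy}|\le\zeta$ on the visible edges, there is an exact family of frames such that
\[
\Delta(g_x,g_y)\le\Lambda\zeta
\]
on all but an $\epsilon/R$ fraction of the edges, hidden or visible.
\end{theorem}

We postpone its proof to the next subsection.

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Given a $\zeta$-completion, let $\Omega'$ consist of the edges with $\Delta(g_x,g_y)\le\Lambda\zeta$. Lemma \ref{lem:frames}(a) and (\ref{eq:H}) give (b). For (a), apply (b) with $\zeta=0$ to the completion in $P2$, and take the components of $\Omega'$ as blocks.

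For (c), take any completion and its frames, which are constant on the components of $\Omega'$. If all components had size at most $n/2$, at least $\epsilon dn=2\epsilon|\Omega|$ edges would join different components. Hence some frame $g$ is exact at more than half of the vertices. Suppose the set $A$ of vertices at which $g$ is not exact is nonempty. Some $x\in A$ has at least $2\epsilon d\ge k$ neighbors $y\notin A$. For these, $\langle g^Tw_x,v_y\rangle=\langle v_x,v_y\rangle$. Almost surely any $k$ directions span $\R^k$, so $g^Tw_x=v_x$. Both $w_x$ and $v_x$ are unit vectors, so $w_x=gv_x$, a contradiction.
\end{proof}

We use the following theorem of Janzer and Sudakov \cite{JS}. For each $d$ there is $C_d$ such that, for $J\ge16$, every graph with maximum degree at most $J$ and average degree at least $C_d\log\log J$ has a $d$-regular subgraph.

\begin{proof}[Proof of Theorem \ref{thm:dist}]
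Take $R,\Lambda$ from Theorem \ref{thm:frames} with $\epsilon/5$ in place of $\epsilon$; this only affects the absolute constant $C$. Put $\alpha=\epsilon/(5R)$ and fix $d\ge\Lambda$ with $e^{-d/\Lambda}\le\alpha$.

Hide each of the $m$ draws independently with probability $1/R$. Let $\cR'\ge\cR$ be the supremum defined by the visible draws alone. Choose $(X,\zeta)$ attaining it, as a function of the directions and the visible draws. Let $N$ count the hidden draws $e$ with $\err_e(X)>\Lambda\zeta$. The hidden draws are independent of $(X,\zeta)$, and their number is independent of $\cR$. Hence
\[
\E N=\E[\#\text{hidden}\cdot\cR']\ge(m/R)\,\E\cR.
\]

We now bound $\E N$ from above. A draw that coincides with another draw contributes only if both are hidden. Such draws contribute at most $m/R^2\le\alpha m$ in expectation. Each draw shares an index with at most $2\omega m/n$ others in expectation. By Markov's inequality, at most $\alpha m$ draws in expectation share an index with more than $J=2\omega m/(\alpha n)$ others.

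The remaining draws form a simple graph of maximum degree at most $J+1$. Remove $d$-regular subgraphs from it for as long as possible, without looking at the directions or at which draws are hidden. At most $C_dn\log\log(J+16)$ edges are left, which is at most $\alpha m$ by (\ref{eq:m}). Each removed subgraph has more than $d$ vertices. By Theorem \ref{thm:frames} and (\ref{eq:H}), the expected fraction of its edges with error above $\Lambda\zeta$ is at most $2\alpha$. Altogether $\E N\le5\alpha m=\epsilon m/R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The matrix $A$ has max-norm at most $1$, so $\hat A_{ij}=\langle a_i,b_j\rangle$ for vectors of length at most $1$. Raising the diagonal of their Gram matrix to $1$ gives a completion of $VV^T$ that contains $\hat A$.

(b) Put $u_x=(p_x,1)$ and $\Sigma=I$. The direction of $u_x$ has bounded density. Squared distance matrices form a convex set. As in $P2$, one consistent configuration $(q_x)$ therefore changes every distance that is not determined. For small $t>0$ define
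\[
X_{xy}=(1-t)\langle p_x,p_y\rangle+t\langle q_x,q_y\rangle+b_xb_y,\qquad b_x=\big(1-t\|q_x\|^2+t\|p_x\|^2\big)^{1/2}.
\]
Then $X\succeq0$ has the same diagonal as $M$, and as $t\to0$,
\[
X_{xy}-M_{xy}=\tfrac t2\big(\|p_x-p_y\|^2-\|q_x-q_y\|^2\big)+o(t).
\]
So $X$ is an $o(t)$-completion whose error has order $t$ at every changed pair. These pairs have mass at most $\cR$.
\end{proof}

\subsection{Bounding the distance between frames. Proof of Theorem \ref{thm:frames}}

Set
\[
\beta=\frac1{216\mu^3k},\qquad R=s\lceil1/\epsilon\rceil,\qquad \epsilon_0=\frac{\epsilon\beta}{300R},\qquad C_0=\frac{1024s^2}{\beta^2},
\]
where the integer $s\le K^{O(1)}$ is chosen so large that
\begin{equation}\label{eq:s}
s\ge32/\beta,\qquad 3k^2\exp\big(-s\beta^2/(128k^4)\big)\le\epsilon_0/2.
\end{equation}
A parameter $\eta=K^{-O(1)}$ is chosen small enough for the lemmas below, and $\Lambda\ge1/\eta$ is chosen last.

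We first place all randomness on the vertices. Each vertex picks an independent uniform element of $[R]$ for each incident edge, and an edge is hidden when its two picks agree. The \emph{label} $\ell_x$ consists of $v_x$ and the picks of $x$. The labels have a product law $P$.

Suppose that the theorem fails on an event of probability greater than $e^{-n/\Lambda}$. From now on we condition on this event. The law of the labels then satisfies
\begin{equation}\label{eq:KL}
\KL(\mathrm{law}(\ell)\,\|\,P)\le\eta n.
\end{equation}
Choose a violating pair $(w,\zeta)$ as a function of the labels. This and later selections are from semialgebraic sets, so they can be made measurable.

A \emph{random star} $(x,S)$ consists of a uniform vertex $x$ and a uniform ordered tuple $S$ of $s$ distinct neighbors of $x$, independent of everything else. For a set $T$ of vertices let
\[
C_T=\frac1{|T|}\sum_{y\in T}v_yv_y^T,\qquad \xi(T)=\max_{y,z\in T}|H_{yz}|.
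\]
Let $\Gamma=\int vv^T\,d\nu$. Call $S$ \emph{balanced} if $\|C_S-\Gamma\|_*\le\beta/8$. Call the star \emph{good} if $S$ is balanced and at most $\beta s/8$ of its edges are hidden.

Under $P$, a star is good except with probability $\epsilon_0/2$. This follows from (\ref{eq:s}) and Hoeffding's inequality, applied to the number of hidden edges and to each entry of $C_S$ with deviation $\beta/(8k^2)$. By regularity, each vertex belongs to a random star with probability $(s+1)/n$. So (\ref{eq:shearer}), (\ref{eq:KL}) and Pinsker's inequality give
\begin{equation}\label{eq:good}
\PP\big((x,S)\text{ is not good}\big)\le\epsilon_0/2+\sqrt{(s+1)\eta/2}\le\epsilon_0.
\end{equation}

Given frames $(g_y)$ and a level $\zeta\ge0$, the \emph{array} of $S$ is
\[
\sigma_S=\big((\Psi(g_y,g_z))_{y,z\in S},\ \zeta\big).
\]
The norm of an array is the largest norm of its components. The \emph{shape} of $S$ is $\bar\sigma_S=\sigma_S/\|\sigma_S\|$, with $0/0=0$. The following deterministic facts are proved in Appendix \ref{ap:star}.

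\begin{lemma}\label{lem:star}
Let $S$ be balanced.
\begin{enumerate}
\item[(a)] There is a frame $g$ with $\rho(g,z)\le20\beta^{-2}\xi(S\cup\{z\})$ for every vertex $z$.
\item[(b)] Let $T\subseteq S$ with $|T|\ge(1-\beta/8)s$, and let a frame $g$ satisfy $\rho(g,y)\le\alpha$ for all $y\in T$. If $|H_{xy}|\le\alpha$ for all $y\in T$, then $\rho(g,x)\le128\alpha/\beta$. If $\rho(g',y)\le\alpha$ for all $y\in T$, then $\Delta(g,g')\le128\alpha/\beta$.
\item[(c)] There is a function $F(\sigma,v)$, determined by $(v_y)_{y\in S}$, which is positively homogeneous and $24\beta^{-2}$-Lipschitz in $\sigma$, and which has the following properties for every exact family. If $|H_{xy}|\le\zeta$ for all $y\in S$, then $F(\sigma_S,v_x)\ge0$. If $\xi(S)>C_0\zeta$, then
\[
\nu\Big\{v:F(\sigma_S,v)\le-\frac{\beta\,\xi(S)}{128s^2}\Big\}\ge\frac\beta{16}.
\]
\end{enumerate}
\end{lemma}

The next two lemmas are the probabilistic steps. In both, the frames may depend on all labels and on additional randomness. Both hold as soon as $1/\eta$ exceeds a fixed power of $K/\gamma$.

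\begin{lemma}\label{lem:align}
Let $\gamma\in(0,1)$. There is $C_1\le(K/\gamma)^{O(1)}$ such that for any random frames $(g_x)$ there is a random exact family $(g'_y)$ satisfying, for an independent uniform directed edge $(x,y)$,
\[
\PP\big(\Delta(g_x,g'_y)>C_1\rho(g_x,y)\big)\le\gamma.
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let $\gamma\in(0,1)$. For any random exact family and a random star $(x,S)$,
\[
\PP\big(S\text{ is balanced and }\xi(S)>\max\{\gamma\|\sigma_S\|,\,C_0\zeta\}\big)\le\epsilon_0.
\]
\end{lemma}

We first complete the proof of the theorem with these lemmas in hand.

\begin{proof}[Proof of Theorem \ref{thm:frames}]
For each vertex $x$ draw an independent uniform tuple $S'_x$ of $s$ distinct neighbors. Let $g_x$ be the frame that Lemma \ref{lem:star}(a) gives for $S'_x$, or any frame if $S'_x$ is not balanced. Let $(g'_y)$ and $C_1\ge1$ be given by Lemma \ref{lem:align} with $\gamma=\epsilon_0/s$. Draw a random star $(x,S)$ and put $\Xi=\xi(S\cup S'_x)$.

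Except with probability $3\epsilon_0$, both stars at $x$ are good and every $y\in S$ satisfies
\begin{equation}\label{eq:fit}
\rho(g_x,y)\le20\beta^{-2}\Xi,\qquad \Delta(g_x,g'_y)\le20C_1\beta^{-2}\Xi.
\end{equation}
By Lemma \ref{lem:frames}(a), the array of the family $g'$ then satisfies $\|\sigma_S\|\le\max\{C_2\Xi,\zeta\}$, where $C_2=80C_1\beta^{-2}$. Lemma \ref{lem:test} with $\gamma=1/(2C_2)$ yields
\begin{equation}\label{eq:half}
\PP\big(\xi(S)>\max\{\Xi/2,\,C_0\zeta\}\big)\le4\epsilon_0.
\end{equation}

This inequality no longer involves frames, so we can use the symmetry between $S$ and $S'_x$. They intersect with probability at most $s^2/d\le\epsilon_0$. Condition on $x$, on the labels, on their being disjoint, and on their union. Then $S$ is a uniform half of the union. It contains a given pair attaining $\Xi$ with probability $\frac{s(s-1)}{2s(2s-1)}\ge\frac16$, and in that case $\xi(S)=\Xi$. Thus (\ref{eq:half}) implies
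\[
\PP(\Xi>C_0\zeta)\le25\epsilon_0.
\]

It remains to compare $g'_x$ with $g'_y$. Write $a\lesssim\zeta$ for $a\le K^{O(1)}\zeta$, with a constant independent of $\Lambda$. Let $\mathcal G$ be the event that both stars are good, (\ref{eq:fit}) holds and $\Xi\le C_0\zeta$. It fails with probability at most $28\epsilon_0$. On $\mathcal G$, Lemma \ref{lem:star}(b) applied to the visible edges of $(x,S)$ gives $\rho(g_x,x)\lesssim\zeta$. By (\ref{eq:fit}) and Lemma \ref{lem:frames}(b), $\rho(g'_y,x)\lesssim\zeta$ for all $y\in S$.

The reverse of a uniform directed edge is uniform. Hence $\rho(g'_x,y)\lesssim\zeta$ holds for a uniform directed edge except with probability $28\epsilon_0$. By Markov's inequality, it holds for all but $\beta s/8$ members of $S$ except with probability $224\epsilon_0/\beta$. If $\mathcal G$ also occurs, Lemma \ref{lem:star}(b) gives $\Delta(g_x,g'_x)\lesssim\zeta$, and then (\ref{eq:fit}) gives $\Delta(g'_x,g'_y)\lesssim\zeta$ for all $y\in S$.

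Let $\Lambda$ be at least the constant in this last bound. The expected fraction of edges with $\Delta(g'_x,g'_y)>\Lambda\zeta$ is at most $252\epsilon_0/\beta<\epsilon/R$. But $(w,\zeta)$ was chosen so that this fraction exceeds $\epsilon/R$ for every exact family. This is a contradiction.
\end{proof}

\subsection{Resampling the center of a star. Proof of Lemmas \ref{lem:align} and \ref{lem:test}}

Both lemmas come from the fact that a shape carries almost no information about the label at the center. For a random star define
\[
Z=(x,S,\ell_S,\ell_x,\bar\sigma_S),\qquad Z'=(x,S,\ell_S,\ell',\bar\sigma_S),
\]
where $\ell'$ is a fresh label for $x$, drawn from its marginal under $P$. We write $v'$ for the direction in $\ell'$. The frames are not recomputed when the label is replaced. For a measurable set $B$ of such quintuples, let $B^\delta$ be the set obtained by changing the last coordinate by at most $\delta$.

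\begin{proposition}\label{prop:indep}
Let $s\ge2$ be arbitrary, let $\delta\in(0,1/2)$, and let $1/\eta$ exceed a sufficiently large fixed power of $sk/\delta$. Suppose $d\ge1/\eta$ and (\ref{eq:KL}) holds. Then for any random frames, any random level and any $B$,
\[
\PP(Z\in B)\le\PP(Z'\in B^\delta)+\delta,\qquad \PP(Z'\in B)\le\PP(Z\in B^\delta)+\delta.
\]
\end{proposition}

We prove it in the next subsection.

\begin{proof}[Proof of Lemma \ref{lem:align}]
Let $y$ be a uniform vertex with two distinct random neighbors $x,x'$. Write $\Psi=\Psi(g_x,g_{x'})$. For $t\in(0,1/2)$, consider the event
\begin{equation}\label{eq:bad}
\max\{\rho(g_x,y),\rho(g_{x'},y)\}<t^2\|\Psi\|.
\end{equation}
On this event $\Psi\ne0$, and Lemma \ref{lem:frames}(b) gives $\|\Psi v_y\|\le4t\|\Psi\|$. Apply Proposition \ref{prop:indep} with stars of size two, level zero and $\delta=t$. Together with (\ref{eq:small}) for $A=\Psi^T\Psi/\|\Psi\|^2$, it bounds the probability of (\ref{eq:bad}) by
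\[
t+\PP\big(\Psi\ne0,\ \|\Psi v'\|\le5t\|\Psi\|\big)\le t+3\mu(25kt^2)^{1/3}.
\]
Choose $t=(\gamma/K)^{O(1)}$ so that this is at most $\gamma^2/8$.

Each vertex $y$ now draws $r=\lceil2/\gamma\rceil$ independent uniform neighbors and selects one, $x^*$, that minimizes $\rho(g_{x^*},y)$. Let $g'_y$ be the frame that Lemma \ref{lem:frames}(c) gives for $g_{x^*}$ and $y$.

Let $x$ be a further uniform neighbor of $y$. By symmetry, $\rho(g_{x^*},y)\le\rho(g_x,y)$ except with probability $1/(r+1)\le\gamma/2$. Except with probability $r\gamma^2/8\le\gamma/2$, the event (\ref{eq:bad}) fails for $x$ and each of the $r$ neighbors. Outside these two exceptions,
\[
\Delta(g_x,g'_y)\le2\Delta(g_x,g_{x^*})+2\Delta(g_{x^*},g'_y)\le(2t^{-2}+4)\rho(g_x,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Put $\tau=\beta\gamma/(128s^2)$ and $\delta=\min\{\beta^2\tau/48,\ \beta\epsilon_0/32\}$. Let $B$ consist of the quintuples for which $S$ is balanced, the labels hide no edge of the star, and $F(\sigma,v)\le-\tau$. Here $\sigma$ is the last coordinate and $v$ is the direction in the central label.

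If no edge of the star is hidden, Lemma \ref{lem:star}(c) gives $F(\bar\sigma_S,v_x)\ge0$. By the Lipschitz bound, $Z$ never belongs to $B^\delta$. Proposition \ref{prop:indep} therefore gives $\PP(Z'\in B)\le\delta$.

Now suppose that the event in the lemma occurs. The fresh label hides no edge of the star with probability at least $1-s/R\ge1/2$. Independently, $F(\bar\sigma_S,v')\le-\tau$ with probability at least $\beta/16$, by Lemma \ref{lem:star}(c). So the event has probability at most $32\delta/\beta\le\epsilon_0$.
\end{proof}

\subsection{Bounding the number of shapes. Proof of Proposition \ref{prop:indep}}

The following covering bound does not depend on the dimension of the frames or on the sizes of the arrays.

\begin{proposition}\label{prop:code}
Let $W$ be a set of $h\le n$ vertices, fix a list of at most $n$ tuples of size $s$ from $W$, and let $\delta\in(0,1/2)$. There is a set $\cQ$ of lists of arrays, with
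\[
\log|\cQ|\le(sk/\delta)^{O(1)}\,h\log(2n/h),
\]
such that for any frames on $W$ and any level $\zeta\ge0$, some member of $\cQ$ is within $\delta$ of the shapes of all but at most $\delta n$ of the tuples.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
Order the vertices uniformly at random, independently of everything else. Let $S_x$ consist of the first $s$ neighbors of $x$. For a uniform $x$, the pair $(x,S_x)$ is a random star.

Let $W$ consist of the first $h=\lceil\sqrt\eta\,n\rceil\le2\sqrt\eta\,n$ vertices. Call $x$ \emph{covered} if $x\notin W$ and $S_x\subseteq W$. The $s$-th neighbor of $x$ has expected position $s(n+1)/(d+1)\le s\eta n$. So $x$ is covered except with probability $(s+2)\sqrt\eta$.

Given the ordering, apply Proposition \ref{prop:code} with accuracy $\delta/8$ to the tuples of the covered vertices. Let $Q\in\cQ$ be a member that approximates the actual shapes. Except with probability $\delta/4$, the vertex $x$ is covered and the array $Q_x$ that $Q$ assigns to it is within $\delta/8$ of $\bar\sigma_{S_x}$.

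Still given the ordering, the chain rule and (\ref{eq:KL}) imply
\[
\E\,\KL\big(\mathrm{law}(\ell_{W^c}\mid\ell_W,Q)\,\big\|\,P_{W^c}\big)\le\eta n+I(Q;\ell_{W^c}\mid\ell_W)\le\eta n+\log|\cQ|,
\]
where $I$ denotes mutual information. Apply (\ref{eq:shearer}) to the single coordinate $x$, and then Pinsker's inequality. On the event $x\notin W$, replacing $\ell_x$ by $\ell'$ changes the joint law of the ordering and $(x,\ell_W,Q,\ell_x)$ by at most
\[
\sqrt{\big(\eta+n^{-1}\log|\cQ|\big)/2}\le\delta/2
\]
in total variation. The last inequality holds because $n^{-1}\log|\cQ|\le(sk/\delta)^{O(1)}\sqrt\eta\log(2/\eta)$.

To pass from $Z$ to $Z'$, or back, replace the shape by $Q_x$, exchange the central label, and restore the shape. The last coordinate moves by at most $\delta/4$, and the probability lost is at most $\delta/4+\delta/2+\delta/4$.
\end{proof}

\subsubsection{Reducing the dimension. Proof of Proposition \ref{prop:code}}

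A Gaussian projection of the frames preserves the symmetric part $\frac12(g-g')^T(g-g')$ of $\Ps(g,g')$ up to small relative error. It does not preserve the antisymmetric part. We encode that part as the phase of a complex kernel.

A complex kernel $\psi$ on a finite set has \emph{negative type} if $\psi_{xx}=0$, $\psi_{yx}=\overline{\psi_{xy}}$, and $\sum\bar c_xc_y\psi_{xy}\le0$ whenever $\sum c_x=0$. These kernels form a convex cone. It contains $1-h_x^*h_y$ for complex unit vectors $h_x$, and $i(f_x-f_y)$ for real numbers $f_x$. We use two classical facts \cite[Chapter 3]{BCR}. If $\psi$ has negative type, then $\re\psi$ is a matrix of squared Euclidean distances, and the entrywise principal square root $\sqrt\psi$ again has negative type.

Let $1/\theta$ be a large integer and $r=\theta^{-9}$. For $q=(t,p_0,p_+,p_-)\in\R\times(\R^r)^3$, put $a=\|p_0\|^2$ and $b_\pm=\|p_\pm\|^2$, and define
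\begin{equation}\label{eq:Phi}
\Phi(q)=\left(a+i\,\frac{(b_+^2-b_-^2)(b_+^2+b_-^2-a)}{t}\right)^4,
\end{equation}
with $\Phi(q)=0$ if $t=0$.

\begin{lemma}\label{lem:sketch}
For every kernel $\psi$ of negative type there are random points $q_x\in\R^{1+3r}$ such that, for each pair $x,y$, with probability at least $1-8\theta$,
\[
|\Phi(q_x-q_y)-\psi_{xy}|\le O(\theta)\,|\psi_{xy}|.
\]
\end{lemma}

\begin{proof}
Let $\phi=\psi^{1/4}$. Both $\phi$ and $\phi^2$ have negative type. Since $\re\psi\ge0$, we have $|\phi|^2/\sqrt2\le\re\phi^2\le|\phi|^2$ entrywise. Let $(f_x)$ be a centered real Gaussian vector with $\E(f_x-f_y)^2=\re\phi_{xy}^2$, and set $t_{xy}=f_x-f_y$. Given $f$, each of the kernels
\[
a=\re\phi,\qquad b_\pm=\re\sqrt{\phi\pm it}
\]
is a matrix of squared Euclidean distances. Project each of the three point configurations to $\R^r$ by a matrix with independent $N(0,1/r)$ entries. Let $q_x$ consist of $f_x$ and the three projected points.

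Fix $x,y$ and drop them from the notation. If $\psi=0$, then $t=0$ almost surely and the claim holds. Otherwise $t\ne0$ almost surely. The identity $2(\re\sqrt z)^2=|z|+\re z$ gives $|\phi\pm it|=2b_\pm^2-a$. Hence
\[
4t\im\phi=|\phi+it|^2-|\phi-it|^2=4(b_+^2-b_-^2)(b_+^2+b_-^2-a).
\]
So with the exact values of $a$ and $b_\pm$, the expression in parentheses in (\ref{eq:Phi}) equals $\phi$.

Except with probability $2\theta$ we have $\theta|\phi|\le|t|\le|\phi|/\theta$, and then $b_\pm^2\le2|\phi|/\theta$. By Chebyshev's inequality, except with probability $6\theta$ the projections preserve $a,b_+,b_-$ up to relative error $\theta^4$. The numerator in (\ref{eq:Phi}) then changes by $O(\theta^2)|\phi|^2$. Therefore the expression in parentheses changes by $O(\theta)|\phi|$. Taking fourth powers completes the proof.
\end{proof}

We will count with Warren's bound \cite{War}, in the form given in \cite{GJ}: if $M'\ge N'$, then $M'$ real polynomials of degree at most $D$ in $N'$ variables have at most $(8eDM'/N')^{N'}$ sign patterns in $\{-,0,+\}^{M'}$.

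\begin{proof}[Proof of Proposition \ref{prop:code}]
Let $z$ range over the $k^2$ unit vectors $e_a$, $(e_a+e_b)/\sqrt2$ and $(e_a+ie_b)/\sqrt2$, where $a<b$. Each kernel
\[
\psi^z_{xy}=z^*\Psi(g_x,g_y)z=1-(g_xz)^*(g_yz)
\]
has negative type. For a tuple $S$, let $c_S$ list $\zeta$ and the real and imaginary parts of all $\psi^z_{xy}$ with $x,y\in S$. By polarization, $\sigma_S=Lc_S$ for a fixed linear map $L$ that satisfies $\|Lc\|\le O(k)\|c\|_\infty$ for all $c$. Also $\|c_S\|_\infty\le\|\sigma_S\|$. So an approximation of $c_S/\|c_S\|_\infty$ within $O(\theta)$ yields the shape within $O(k\theta)$.

Take $\theta$ to be a sufficiently small constant multiple of $\delta/(sk)^2$, and apply Lemma \ref{lem:sketch} to each $\psi^z$. Let $\hat c_S$ be obtained from $c_S$ by substituting the values of $\Phi$. By a union bound within each tuple and averaging over the list, some choice of the points gives
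\[
\|\hat c_S-c_S\|_\infty\le O(\theta)\|c_S\|_\infty
\]
for all but $8s^2k^2\theta n\le\delta n$ tuples.

The points and $\zeta$ comprise $N'=hk^2(1+3r)+1$ real variables. For each tuple, record the signs of
\[
\hat c_{S,a}-j\theta\,\hat c_{S,b}
\]
for all coordinates $a,b$ and all integers $|j|\le1/\theta$. These signs tell whether $\hat c_S=0$. If it is not, they identify a coordinate of largest modulus, its sign, and the ratio of every other coordinate to it within $\theta$.

By (\ref{eq:Phi}), each coordinate is either $\zeta$ or a polynomial of degree at most $32$ divided by $t^4$, with value zero when the linear form $t$ vanishes. Each recorded sign is therefore determined by the signs of at most five polynomials of degree at most $36$. In total we need $(sk/\delta)^{O(1)}n$ polynomials, and by repeating some we may assume that there are at least $N'$.

For each sign pattern of these polynomials, fix one assignment of the variables that realizes it, and put its list $(L\hat c_S/\|L\hat c_S\|)_S$ into $\cQ$. This set has the required approximation property, and Warren's bound gives the estimate for its size.
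\end{proof}

\section{Conclusions and Open Questions}\label{sec:open}

For positive semidefinite matrices with random directions and an observed diagonal, completion from linearly many samples needs no expansion. Most entries are recovered exactly, and the sample size does not depend on the accuracy, the row lengths or the condition number. Three questions remain.

The first is whether Assumption 2 can be removed for rectangular matrices. We use it in Lemma \ref{lem:star}(c), where the known lengths force a local fit to contract on average. Our results do not cover Gaussian factors whose row lengths are unknown.

The second is whether the factor $\log\log(8\omega)$ in (\ref{eq:m}) is necessary. It enters only through the extraction of regular subgraphs. Removing it would call for a version of Lemma \ref{lem:align} for graphs with very unequal degrees.

The third concerns efficiency. We have not tried to optimize the exponent in $(\mu k/\epsilon)^C$, and the correct dependence on $k$ and $\epsilon$ is open. It would also be valuable to attain our guarantees in nearly linear time, as \cite{GLZ} does for approximate recovery on random regular graphs.

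\appendix

\section{Proof of Lemma \ref{lem:frames}}\label{ap:frames}

Expanding the squares gives
\begin{equation}\label{eq:sq}
\|g-g'\|^2\le2\Delta(g,g'),\qquad \|w_y-gv_y\|^2\le2\rho(g,y).
\end{equation}
The function $\Delta$ is symmetric, and it vanishes only on equal frames. The triangle inequality in (a) follows from (\ref{eq:sq}) and
\[
\Psi(g,g'')=\Psi(g,g')+\Psi(g',g'')-(g-g')^T(g''-g').
\]
Both claims in (b) follow from (\ref{eq:sq}) and
\[
\Psi(g,g')v_y=-(g^Tw_y-v_y)+(g'^Tw_y-v_y)+(g-g')^T(w_y-g'v_y).
\]

For (c), put $a=gv_y$ and write $w_y=a\cos\vartheta+b\sin\vartheta$ with a unit vector $b\perp a$. Let $g''=Og$, where $O$ is the rotation
\[
O=I+(\cos\vartheta-1)(aa^T+bb^T)+\sin\vartheta\,(ba^T-ab^T).
\]
Then $g''v_y=w_y$. The two terms of $g^Tw_y-v_y=(\cos\vartheta-1)v_y+\sin\vartheta\,g^Tb$ are orthogonal, so each has norm at most $\rho$. Hence
\[
\Delta(g,g'')=\|g^T(O-I)g\|\le(1-\cos\vartheta)+\|\sin\vartheta\,g^Tb\|\le2\rho.
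\]

\section{Proof of Lemma \ref{lem:star}}\label{ap:star}

Here $v$ has law $\nu$. By (\ref{eq:small}) with $t=\beta$,
\begin{equation}\label{eq:abs}
\E|v^TAv|\ge\beta\|A\|/2\quad\text{for every symmetric }A.
\end{equation}
In particular $\Gamma\succeq(\beta/2)I$. Call $T\subseteq S$ \emph{large} if $|T|\ge s-2$. For large $T$ we have $\|C_T-C_S\|_*\le4/s\le\beta/8$. Thus $\|C_T-\Gamma\|_*\le\beta/4$ and $C_T\succeq(\beta/4)I$. Define the least-squares fit and its distortion by
\[
G_T=\frac1{|T|}\sum_{y\in T}w_yv_y^TC_T^{-1},\qquad A_T=G_T^TG_T-I.
\]
Substituting $\langle w_y,w_z\rangle=\langle v_y,v_z\rangle+H_{yz}$ gives, for every vertex $x$,
\begin{align}
A_T&=C_T^{-1}\Big(\frac1{|T|^2}\sum_{y,z\in T}H_{yz}v_yv_z^T\Big)C_T^{-1},\label{eq:A}\\
G_T^Tw_x-v_x&=C_T^{-1}\frac1{|T|}\sum_{y\in T}H_{xy}v_y.\label{eq:G}
\end{align}

(a) Take a polar decomposition $G_S=g(I+A_S)^{1/2}$ in which $g$ is a frame. Then $\|G_S-g\|\le\|A_S\|\le16\beta^{-2}\xi(S)$. By (\ref{eq:G}), $\rho(g,z)\le(16\beta^{-2}+4\beta^{-1})\,\xi(S\cup\{z\})$.

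(b) For the set $T$ in the statement, $\frac1s\sum_{y\in T}v_yv_y^T\succeq(\beta/8)I$. Hence
\[
\max_{y\in T}\|Bv_y\|\ge\sqrt{\beta/8}\,\|B\|
\]
for every matrix $B$ with $k$ columns. Writing $r_z=g^Tw_z-v_z$, we have
\[
H_{xy}=\langle r_x,v_y\rangle+\langle v_x,r_y\rangle+\langle w_x-gv_x,\,w_y-gv_y\rangle.
\]
For the first claim take $B=r_x^T$ and use this identity with (\ref{eq:sq}). For the second take $B=\Psi(g,g')$ and use Lemma \ref{lem:frames}(b). In both cases $\sqrt{\beta/8}\,\|B\|\le2\alpha+2\sqrt{\alpha\|B\|}$, which implies $\|B\|\le128\alpha/\beta$.

(c) For an array $\sigma=((\Psi_{yz}),\zeta)$, define $A_T(\sigma)$ by (\ref{eq:A}) with $-v_y^T\Psi_{yz}v_z$ in place of $H_{yz}$. Set
\[
F(\sigma,v)=\min_{T\text{ large}}v^TA_T(\sigma)v+8\zeta/\beta.
\]
This function is positively homogeneous, with Lipschitz constant at most $16\beta^{-2}+8\beta^{-1}\le24\beta^{-2}$. For an exact family, $A_T(\sigma_S)=A_T$ by (\ref{eq:H}).

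Suppose $|H_{xy}|\le\zeta$ for all $y\in S$. Since $\|w_x\|=1$, equation (\ref{eq:G}) gives $\|G_Tv_x\|\ge w_x^TG_Tv_x\ge1-4\zeta/\beta$. Therefore
\[
v_x^TA_Tv_x=\|G_Tv_x\|^2-1\ge2(\|G_Tv_x\|-1)\ge-8\zeta/\beta,
\]
and $F(\sigma_S,v_x)\ge0$.

Now suppose $\xi(S)>C_0\zeta$, and choose $y\ne z$ in $S$ with $|H_{yz}|=\xi(S)$. Let $N_T=|T|^2C_TA_TC_T$. By (\ref{eq:A}),
\[
N_S-N_{S\setminus\{y\}}-N_{S\setminus\{z\}}+N_{S\setminus\{y,z\}}=H_{yz}(v_yv_z^T+v_zv_y^T).
\]
The right side has norm at least $\xi(S)$. So some large $T$ satisfies $\|A_T\|\ge\xi(S)/(4s^2)$.

A least-squares fit is an orthogonal projection and each $w_y$ is a unit vector. Hence
\[
\mathrm{tr}(A_TC_T)=\frac1{|T|}\sum_{y\in T}\|G_Tv_y\|^2-1\le0,
\]
and so $\E\,v^TA_Tv=\mathrm{tr}(A_T\Gamma)\le\beta\|A_T\|/4$. By (\ref{eq:abs}), the negative part of $v^TA_Tv$ has mean at least $\beta\|A_T\|/8$. It never exceeds $\|A_T\|$, so it is at least $\beta\|A_T\|/16$ with probability at least $\beta/16$. For such $v$,
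\[
F(\sigma_S,v)\le-\frac{\beta\,\xi(S)}{64s^2}+\frac{8\,\xi(S)}{\beta C_0}=-\frac{\beta\,\xi(S)}{128s^2}.
\]

\end{document}
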